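# One supermartingale suffices: A short proof of global convergence for stochastic gradient bandits with any learning rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei et al. proved that the stochastic gradient bandit algorithm converges almost surely to the optimal action for every constant learning rate. We derive their theorem from a single one-step inequality and the convergence of nonnegative supermartingales. The proof needs no exploration lemma, concentration inequality, stopping time, or induction over actions. It allows arbitrary ties among the mean rewards, and the same inequality gives the asymptotic rate.

## 1 Introduction

The stochastic gradient bandit algorithm [9, Section 2.8] is REINFORCE applied to a softmax policy over finitely many actions. Its global convergence for small constant learning rates was shown in [6]. The main theorem of Mei, Dai, Agarwal, Vaswani, Raj, Szepesvári and Schuurmans [7, Theorem 2] covers every constant learning rate: if rewards are bounded and their means are distinct, the probability of the best action tends to one almost surely. We obtain that theorem from the following fact.

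> *Whatever the constant learning rate, an explicit positive function of the parameters decreases in expectation at every step, from every state.*

The proof in [7] first studies which actions are sampled infinitely often, and then eliminates the sub-optimal ones from worst to best. Later discrete-time proofs also rest on an exploration result [4, 5, 8]. For a diffusion model of the algorithm, Jia and Ouyang [2] instead use one potential for each sub-optimal action, with drift bounds that are coupled through the ordering of the actions.

Two obstacles explain this structure. **(1)** The optimal action can have arbitrarily small probability, and its parameter then barely moves. **(2)** Meanwhile, a sub-optimal action can gain quickly at the expense of a worse one. We choose a potential in which these gains and losses cancel, up to an error smaller than the progress of the optimal action. This gives two results.

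- **(i)** Global convergence for any constant learning rate and any initialization, with ties allowed (Theorem 1). Appendix A contains the entire proof.
- **(ii)** The $O(\ln T/T)$ rate for the average sub-optimality from [7, Theorem 3], with an explicit leading constant proportional to $1/\eta$ (Theorem 2).

## 2 Setting and Background

There are $K\ge2$ actions. Action $a\in[K]$ has a reward distribution supported on $[-R_{\max},R_{\max}]$, with mean $r(a)$. Let $r^*=\max_a r(a)$, let $\mathcal A^*$ be the set of actions with mean $r^*$, and let $\mathcal B=[K]\setminus\mathcal A^*$. We assume $\mathcal B\neq\emptyset$, since otherwise every policy is optimal, and set $\Delta=r^*-\max_{b\in\mathcal B}r(b)>0$.

**The gradient bandit algorithm.** Fix $\eta>0$ and $\theta_1\in\mathbb R^K$. (For a random initialization, condition on $\theta_1$.) In round $t$, the algorithm samples $a_t\sim\pi_t$, where $\pi_t(a)\propto e^{\theta_t(a)}$. It observes a fresh reward $R_t$ from the distribution of $a_t$, and sets

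$$
\theta_{t+1}=\theta_t+g_t,\qquad g_t(a)=\eta R_t\big(\mathbb I\{a_t=a\}-\pi_t(a)\big). \tag{1}
$$

Write $\mathbb E_t$ for expectation given the history before round $t$. For a set $S$ of actions, $g_t(S)$ and $\pi_t(S)$ denote sums over $S$. Put

$$
D=\eta R_{\max},\qquad p_t=\pi_t(\mathcal A^*),\qquad v_t=p_t(1-p_t).
$$

We use only the following immediate properties of the update.

**Proposition 1.** *For every $S\subseteq[K]$,*

$$
|g_t(S)|\le D,\qquad \mathbb E_t|g_t(S)|\le 2D\,\pi_t(S)\big(1-\pi_t(S)\big).
$$

*Moreover, $g_t(\mathcal B)=-g_t(\mathcal A^*)$ and $\mathbb E_t[g_t(\mathcal A^*)]\ge\eta\Delta v_t$.*

**Known results and the ideas taken from them.** The observation that the progress and the noise variance of the optimal parameter are both controlled by $v_t$ comes from [6, 7]. Robertson et al. [8] removed the assumption of distinct means, so the statement of Theorem 1 is known with ties as well. Our contribution is the proof. Conservation of $\sum_a\theta_t(a)$ is standard, and Lattimore [3] compares sub-optimal parameters with the average optimal one in an analysis of small learning rates.

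The closest work is that of Jia and Ouyang [2]. For small learning rates, they construct a single Lyapunov function and deduce square integrability of the sub-optimal probabilities. Our proof ends in the same way. For arbitrary learning rates, in continuous time and without ties, they use the fractional powers $(\pi(b)/\pi(a^*))^\lambda$, where $a^*$ is the optimal action. The drift bound for each power contains a positive term from the actions worse than $b$, and an integrating-factor lemma is needed to absorb it. Our potential uses the same powers while the ratio is below one, and switches to a logarithm above one. After this change, the positive terms are absorbed within a single step.

## 3 Asymptotic Global Convergence from a Single Potential

For $b\in\mathcal B$, define the gap

$$
x_t(b)=\theta_t(b)-\frac1{|\mathcal A^*|}\sum_{a\in\mathcal A^*}\theta_t(a).
$$

If $q_t$ is the geometric mean of $\pi_t(a)$ over $a\in\mathcal A^*$, then

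$$
\pi_t(b)=q_te^{x_t(b)},\qquad q_t\le p_t. \tag{2}
$$

In the setting of [7], there is one optimal action $a^*$, so $x_t(b)=\theta_t(b)-\theta_t(a^*)$ and $q_t=p_t=\pi_t(a^*)$.

### 3.1 Failure Modes of Exponential and Linear Potentials

This subsection is motivation only. When $K=2$, the single gap has drift $-2\eta\Delta v_t$, and its increment has second moment at most $4D^2v_t$. Hence $e^{\lambda x_t(b)}$ is a supermartingale for small $\lambda>0$.

The sum $\sum_b e^{\lambda x_t(b)}$ fails when $K=3$. Suppose that $\pi_t(a^*)$ is nearly zero and the other two actions are equally likely. Their gaps then move by about $\pm\eta R_t/2$, in opposite directions, and convexity makes the sum grow. The linear sum $\sum_b x_t(b)$ is unaffected by such an exchange, but it is not bounded below.

### 3.2 Joining the Two Potentials Gives a Supermartingale

We use the exponential for negative gaps and the linear function for positive gaps:

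$$
\Phi_t=\sum_{b\in\mathcal B}f\big(x_t(b)\big),\qquad
f(x)=\begin{cases}e^{\lambda x}/\lambda,&x\le0,\\[2pt] x+1/\lambda,&x>0,\end{cases}
\qquad
\lambda=\frac{\eta\Delta}{2K(2D+6D^2e^{4D})}. \tag{3}
$$

Here $0<\lambda<1$, because $\eta\Delta\le2D$. The function $f$, a shifted and rescaled exponential linear unit [1], satisfies $f(x)>\max\{x,0\}$ and $f'(x)=e^{\lambda\min\{x,0\}}$. Let

$$
w_t=\max_{b\in\mathcal B}f'\big(x_t(b)\big).
$$

**Lemma 1 (One-step decrease).** *For any $\eta>0$ and all $t\ge1$,*

$$
\mathbb E_t[\Phi_{t+1}]\le\Phi_t-\frac{\eta\Delta}{2}\,w_tv_t.
$$

**Proof sketch.** Expand $f$ to first order. If all the slopes were equal to $w_t$, exchanges between sub-optimal actions would cancel and leave a drift of at most $-\eta\Delta w_tv_t$. Unequal slopes and curvature arise only from actions whose gap is at most $2D$. These actions have probability $O(v_t)$, and both errors are $O(\lambda w_tv_t)$. The choice of $\lambda$ makes their total at most half the drift. Complete proofs of all statements are in the appendices.

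**Discussion.** The small quantity in this argument is $\lambda$, which belongs to the analysis and not to the algorithm. This is why $\eta$ is unrestricted.

### 3.3 Global Asymptotic Convergence for all $K\ge2$

**Theorem 1.** *For any $K\ge2$, $\eta>0$ and $\theta_1\in\mathbb R^K$, the iterates (1) satisfy $\pi_t(\mathcal A^*)\to1$ almost surely. In particular, if the optimal action $a^*$ is unique, then $\pi_t(a^*)\to1$ almost surely.*

**Proof sketch.** By Lemma 1, almost surely $\Phi_t$ is bounded and $\sum_tw_tv_t$ is finite. The first fact keeps $p_t$ away from zero. The second then gives $\sum_t(1-p_t)^2<\infty$.

**Discussion.** The second sentence of Theorem 1 contains [7, Theorem 2]. Lemma 1 replaces the twelve lemmas that support that result. The means of two sub-optimal actions are never compared, so there is no elimination order, and ties need no separate treatment.

### 3.4 Asymptotic Rate of Convergence

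**Theorem 2.** *In the setting of Theorem 1, almost surely,*

$$
\limsup_{T\to\infty}\frac1{\ln T}\sum_{t=1}^T\big(r^*-\pi_t^\top r\big)\le\frac{8KR_{\max}}{\eta\Delta}.
$$

This recovers [7, Theorem 3]. It also gives, as an upper bound for averaged iterates, the $1/\eta$ dependence conjectured from simulations in [7, Section 4].

## 4 Conclusions and Future Directions

Global convergence of the gradient bandit algorithm follows from one drift inequality that holds on the whole parameter space. A natural next question is whether a similar potential shortens the proofs for finite-horizon MDPs [8] or linear function approximation [4].

**Limitations:** As in [7], rewards are bounded and the guarantees are asymptotic. Theorem 2 concerns almost every trajectory and does not bound the expected regret. We have not optimized the constants.

## A Asymptotic Convergence

The only external result we use is Doob's theorem [10, Chapter 11]: *a nonnegative supermartingale converges almost surely to a finite limit.* In particular, almost all of its paths are bounded. Integrability is automatic below, since $\|\theta_t-\theta_1\|_\infty\le(t-1)D$.

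**Proof of Proposition 1.** Summing (1) over $S$ gives $g_t(S)=\eta R_t(\mathbb I\{a_t\in S\}-\pi_t(S))$. The last factor has absolute value at most $1$, and its expected absolute value is $2\pi_t(S)(1-\pi_t(S))$. It vanishes for $S=[K]$. Finally,

$$
\mathbb E_t[g_t(\mathcal A^*)]=\eta p_t\big(r^*-\pi_t^\top r\big)\ge\eta\Delta p_t(1-p_t).\qquad\blacksquare
$$

**Proof of Lemma 1.** Drop the index $t$, write $x_b=x_t(b)$, and let $b$ range over $\mathcal B$. Put $y=\min\{0,\max_bx_b\}$, so that $w=e^{\lambda y}$. By (2),

$$
qe^y=\min\{q,\max_b\pi(b)\}\le\min\{p,1-p\}\le2v,
$$

and therefore

$$
\pi(b)\le2v\,e^{x_b-y}\qquad\text{for all }b. \tag{4}
$$

In one step, $x_b$ changes by $\delta_b=g(b)-g(\mathcal A^*)/|\mathcal A^*|$, and $|\delta_b|\le2D$. Define $\rho_b$ by

$$
f(x_b+\delta_b)=f(x_b)+f'(x_b)\delta_b+\rho_b.
$$

*First part: the linear terms.* Since $\sum_bg(b)=-g(\mathcal A^*)$,

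$$
\sum_bf'(x_b)\delta_b=-\Big(w+\frac1{|\mathcal A^*|}\sum_bf'(x_b)\Big)g(\mathcal A^*)-\sum_b\big(w-f'(x_b)\big)g(b).
$$

If $x_b\ge y$, then $w-f'(x_b)=0$. Otherwise let $d=y-x_b>0$. By (4) and $de^{-d}\le1/2$,

$$
\big(w-f'(x_b)\big)\pi(b)=w(1-e^{-\lambda d})\,\pi(b)\le w\lambda d\cdot2ve^{-d}\le\lambda wv.
$$

Proposition 1 gives $\mathbb E_t[g(\mathcal A^*)]\ge\eta\Delta v$ and $\mathbb E_t|g(b)|\le2D\pi(b)$. Hence

$$
\mathbb E_t\Big[\sum_bf'(x_b)\delta_b\Big]\le-\eta\Delta wv+2DK\lambda wv. \tag{5}
$$

*Second part: the remainders.* If $x_b>2D$, then $f$ is affine between $x_b$ and $x_b+\delta_b$, so $\rho_b=0$.

Suppose that $x_b\le2D$. Then $x_b-y\le2D$, because either $y=0$ or $y\ge x_b$. By Proposition 1 and (4),

$$
\mathbb E_t|\delta_b|\le2D\pi(b)+2Dv\le6De^{2D}v.
$$

The derivative $f'$ is Lipschitz, and for $z\ne0$ with $|z-x_b|\le2D$ we have $f''(z)\le\lambda f'(z)\le\lambda e^{2D}w$. Taylor's formula and $\delta_b^2\le2D|\delta_b|$ now give

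$$
\mathbb E_t[\rho_b]\le\tfrac12\lambda e^{2D}w\cdot2D\,\mathbb E_t|\delta_b|\le6D^2e^{4D}\lambda wv. \tag{6}
$$

Summing (6) over $b$ and adding (5),

$$
\mathbb E_t[\Phi_{t+1}]-\Phi_t\le\Big(-\eta\Delta+\lambda K(2D+6D^2e^{4D})\Big)wv=-\frac{\eta\Delta}{2}wv.\qquad\blacksquare
$$

**Proof of Theorem 1.** By Lemma 1,

$$
\Phi_t+\frac{\eta\Delta}2\sum_{s<t}w_sv_s
$$

is a nonnegative supermartingale. Almost surely, it is bounded by a finite random $C$.

Since $x_t(b)\le\Phi_t\le C$, equation (2) gives $1-p_t\le Ke^Cp_t$, that is, $p_t\ge1/(1+Ke^C)$. Also $f'(x_t(b))\ge\min\{1,e^{x_t(b)}\}\ge\pi_t(b)$, so $w_t\ge(1-p_t)/K$. Consequently,

$$
\sum_{t\ge1}(1-p_t)^2\le K(1+Ke^C)\sum_{t\ge1}w_tv_t<\infty,
$$

and $p_t\to1$. $\blacksquare$

## B Rate of Convergence

**Proof of Theorem 2.** Set

$$
G_t=\sum_{s<t}(1-p_s),\qquad \kappa=\frac{\eta\Delta}{4K},\qquad \gamma_t=\frac{\eta\Delta w_tv_t}{2\Phi_t}.
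$$

Lemma 1 reads $\mathbb E_t[\Phi_{t+1}]\le(1-\gamma_t)\Phi_t$. Thus $0\le\gamma_t\le1$, and $\Phi_t\exp(\sum_{s<t}\gamma_s)$ is a nonnegative supermartingale. Almost surely, there is a finite $C_1$ such that

$$
\Phi_t\le C_1\exp\Big(-\sum_{s<t}\gamma_s\Big)\qquad\text{for all }t. \tag{7}
$$

Fix a path on which (7) holds and $p_t\to1$. The constants below may depend on this path. Since $r^*-\pi_t^\top r\le2R_{\max}(1-p_t)$, it suffices to show that $G_{T+1}\le\kappa^{-1}\ln T+O(1)$. We may assume that $G_t\to\infty$.

The identity $f(x)=f'(x)(1/\lambda+x^+)$, where $x^+=\max\{x,0\}$, gives

$$
\gamma_t\ge\frac{2\kappa\,p_t(1-p_t)}{1/\lambda+\max_bx_t(b)^+}. \tag{8}
$$

All gaps are at most $C_1$, so (8) implies $\sum_t\gamma_t=\infty$, and (7) implies $\Phi_t\to0$. For all large $t$, every gap is therefore negative and $p_t\ge1/2$. For these $t$, inequality (8) gives $\gamma_t\ge\lambda\kappa(1-p_t)$. Using (2) and (7), for all large $t$,

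$$
\pi_t(b)^\lambda\le e^{\lambda x_t(b)}\le\lambda\Phi_t\le C_2e^{-\lambda\kappa G_t}.
$$

Raise this to the power $1/\lambda$ and sum over $b$. After enlarging the constant to cover the initial rounds, we obtain $1-p_t\le C_3e^{-\kappa G_t}$ for all $t$.

A recursion of this form also ends the rate proof in [7]. To solve it, use $e^{\kappa u}-1\le(e^\kappa-1)u$ for $u\in[0,1]$:

$$
e^{\kappa G_{t+1}}-e^{\kappa G_t}\le(e^\kappa-1)(1-p_t)\,e^{\kappa G_t}\le(e^\kappa-1)C_3.
$$

Summing over $t\le T$ gives $e^{\kappa G_{T+1}}\le1+(e^\kappa-1)C_3T$, and taking logarithms completes the proof. $\blacksquare$
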